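\documentclass[12pt,reqno]{article}

\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\def\br{{\mathbb R}}
\def\e{\varepsilon}
\def\s{\sigma}
\def\id{\mathrm{id}}
\def\diam{\operatorname{diam}}

\begin{document}

\begin{center}
{\Large {\bf On common fixed points of commuting total asymptotically
$I$-nonexpansive mappings in generic finite-dimensional normed spaces}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Convergence theorems for total asymptotically $I$-nonexpansive mappings
assume that a common fixed point exists. We ask for which norms this
follows from commutativity when $I$ is merely continuous. We prove that
on every $\br^d$ there is an open dense set of norms with the following
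property: if $I,T_1,\dots,T_m$ are commuting continuous self-mappings of
a nonempty compact convex set, and each $T_i$ is total asymptotically
$I$-nonexpansive, then they have a common fixed point. The Euclidean norm
of $\br^4$ does not have this property. We also construct an equivalent
norm on $c_0$ which has it, although on every infinite-dimensional Banach
space the equivalent norms without it are dense. The main geometric step
shows that, for an open dense set of norms on $\br^d$, every nontrivial
isometry of a continuum onto itself is an involution with at most one
fixed point.
\vskip 0.3cm \noindent {\it Mathematics Subject Classification}: 47H09;
47H10; 46B20; 46B04; 54E52
\end{abstract}

\section{Introduction}

Let $X$ be a real Banach space and $K\subset X$ a nonempty set. We write
$F(T)$ for the fixed point set of a mapping $T:K\to K$, and we call $T$
{\it compact} if $T(K)$ is relatively compact. The letter $I$ stands for
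a second self-mapping of $K$; the identity is denoted by $\id$. The
following notion is due to Mukhamedov and Saburov \cite{MS}.

\begin{definition}
A mapping $T:K\to K$ is total asymptotically $I$-nonexpansive if
\begin{equation}\label{total}
\|T^nx-T^ny\|\le\|I^nx-I^ny\|+\mu_n\phi(\|I^nx-I^ny\|)+\lambda_n
\end{equation}
for all $x,y\in K$ and $n\ge1$. Here $\mu_n,\lambda_n\ge0$ tend to zero,
and $\phi:\br^+\to\br^+$ is continuous and strictly increasing with
$\phi(0)=0$.
\end{definition}

For $I=\id$ one obtains the total asymptotically nonexpansive mappings of
Alber, Chidume and Zegeye \cite{ACZ}, which include the asymptotically
nonexpansive mappings of Goebel and Kirk \cite{GK}. In \cite{MS} an
explicit iteration is studied for total asymptotically $I_i$-nonexpansive
mappings $T_i$, $i=1,\dots,m$, where the $I_i$ are total asymptotically
nonexpansive. The convergence theorems there assume that
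\begin{equation}\label{F}
F:=\bigcap_{i=1}^m\big(F(T_i)\cap F(I_i)\big)\ne\emptyset .
\end{equation}
The definition itself places no restriction on $I$, and one may ask how
far \eqref{total} alone goes towards \eqref{F}. Two different constant
mappings satisfy \eqref{total}, so some compatibility is needed. The
classical choice is commutativity.

Commuting nonexpansive self-mappings of a compact convex set have a common
fixed point by DeMarr's theorem \cite{DeM}. Commuting continuous mappings
need not have one, even on a segment, as Boyce \cite{Bo} and Huneke
\cite{Hu} showed. Recently Temur \cite{Te} disproved Horn's conjecture
that, on a compact convex set, they must at least agree at some point.

Common fixed point theorems for $I$-nonexpansive mappings, that is,
mappings with $\|Tx-Ty\|\le\|Ix-Iy\|$, grew out of Jungck's contraction
theorem \cite{Ju}; see, e.g., \cite{SKS,JS,HR,CL}. They typically require
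that $I$ be affine or that $F(I)$ be star-shaped, so that $T$ can be
approximated by suitable $I$-contractions. The next example lies outside
this framework.

\medskip
{\bf Example 1.} Give $\br^3$ any norm, let $K=[-1,1]^3$, and put
$$
I(x,y,z)=(4x^3-3x,\,0,\,0),\qquad T(x,y,z)=(3x-4x^3,\,0,\,\sqrt{|y|}).
$$
The square root is borrowed from the examples in \cite{MS}. We have
$TI=IT$ and $T^n=(-1)^nI^n$ for $n\ge2$, so \eqref{total} holds. Each of
the sets $F(T)$ and $F(I)$ consists of three points, and they have only
the origin in common.

\medskip
For some norms a common fixed point need not exist. This follows from an
equivariant mapping of degree zero discovered by Conner and Floyd
\cite{CF}. We write down such a mapping so that the example can be checked
directly.

\medskip
{\bf Example 2.} Let $K$ be the Euclidean unit ball of
$\mathbb C^2=\br^4$, let $S^3$ be its boundary, and put
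$g(z,w)=(-z,e^{2\pi i/3}w)$. Write the points of $S^3$ as
$(z\cos\frac{\pi t}6,\,w\sin\frac{\pi t}6)$ with $|z|=|w|=1$ and
$0\le t\le3$. For $0\le s\le1$ set
$$
f=\left\{\begin{array}{ll}
\big(z^3(1-s+sw^3),\ s(1-s)|1-w^3|\,w\big), & t=s,\\[1mm]
\big((1-s)(zw)^3,\ s(zw)^{-2}\big), & t=1+s,\\[1mm]
\big(is(1-s)|1-z^2|\,z,\ w^{-2}(s+(1-s)z^{-2})\big), & t=2+s.
\end{array}\right.
$$
This defines a continuous mapping $f:S^3\to\mathbb C^2\setminus\{0\}$ with
$fg=gf$. No value of $f$ is a positive multiple of $(i,1)$. Indeed, in the
first line this would force $w=1$, and then the second coordinate
vanishes. In the third line it would force $z=1$, and then the first
coordinate vanishes. In the second line it would give the incompatible
equations $(zw)^3=i$ and $(zw)^2=1$.

Thus $f/|f|:S^3\to S^3$ is not onto, so it extends to a continuous mapping
$I:K\to S^3$. Put $T=gI$. Then $TI=IT$ and $T^n=g^nI^n$, whence
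$\|T^nx-T^ny\|=\|I^nx-I^ny\|$. Since $g$ fixes no point of $S^3$, we have
$F(T)\cap F(I)=\emptyset$.

\medskip
These examples lead us to ask which norms have the following property.

\begin{definition}
The norm of $X$ has property {\rm(C)} if the following holds for every
nonempty closed convex set $K\subset X$ and every $m\ge1$. Whenever
$I,T_1,\dots,T_m:K\to K$ are continuous and pairwise commuting, at least
one of them is compact, and each $T_i$ is total asymptotically
$I$-nonexpansive, these mappings have a common fixed point.
\end{definition}

Euclidean geometry is usually the most favourable one for fixed point
theorems, so Example 2 might suggest that (C) fails for all norms in high
dimensions. The aim of this paper is to show that in finite dimensions
failure is the exception. Our main result, Theorem \ref{main}, states that
\begin{itemize}
\item[(i)] for every $d$, the norms on $\br^d$ with property (C) contain
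an open dense set;
\item[(ii)] $c_0$ has norms with property (C) arbitrarily close to its
usual norm;
\item[(iii)] on an infinite-dimensional Banach space, the equivalent norms
with property (C) have empty interior.
\end{itemize}
For the norms obtained in (i) and (ii) we also treat commuting families
with different mappings $I_i$, under the same continuity and compactness
assumptions. In that case \eqref{F} holds as soon as the $I_i$ alone, or
the $T_i$ alone, have a common fixed point (Theorem \ref{criterion}).

The proof has two parts. We first show that \eqref{total} and
commutativity force $T=gI$ on a suitable invariant continuum, where $g$ is
an isometry of that continuum. We then show that for most norms a
continuum has almost no isometries. For this part we borrow from
Matou\v{s}ek \cite{Ma} and from Alon, Buci\'c and Sauermann \cite{ABS} the
idea that a typical norm admits no overdetermined configuration of equal
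distances. Renormings for which the whole space has only trivial
isometries are known, see Jarosz \cite{Ja}. Our isometries, however, are
defined only on a continuum and are not known in advance to be affine.
Further arguments are needed to pass from a residual set of norms to an
open one, and from $\br^d$ to $c_0$. As far as we know, property (C) has
not been studied for generic norms before.

\section{Preliminaries}

A {\it continuum} is a nonempty compact connected metric space. It is
{\it nondegenerate} if it has more than one point. A {\it line} is an
affine line. We write $|\cdot|$ for the Euclidean norm of $\br^d$, and
$[u]$ for the direction of a vector $u\ne0$, regarded as a point of
projective space.

Let $\mathcal N_d$ be the set of norms on $\br^d$ with the topology of
uniform convergence on bounded sets. It is open in the complete metric
space of all seminorms, so it is a Baire space. The equivalent norms on a
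Banach space are topologized in the same way. We shall use the following
known results.

\begin{lemma}\label{onto}\cite[Section 1.6]{BBI}
A nonexpansive mapping of a compact metric space onto itself is an
isometry.
\end{lemma}

\begin{lemma}\label{continua}\cite[Chapters IV and V]{Na}
\begin{itemize}
\item[(i)] The subcontinua of a compact metric space form a compact space
in the Hausdorff metric.
\item[(ii)] If $(A,\rho)$ is a continuum, $a\in A$ and
$0<r<\max_{x\in A}\rho(x,a)$, then some continuum $C\subset A$ contains
$a$ and satisfies $\max_{x\in C}\rho(x,a)=r$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{limit}\cite[Chapter 4]{RW}
Let $\Gamma_k\subset\br^n$ be sets which all meet one bounded set. After
passing to a subsequence, there is a nonempty closed set $\Gamma$ such
that every point of $\Gamma$ is the limit of a sequence
$\gamma_k\in\Gamma_k$, and every cluster point of a sequence
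$\gamma_k\in\Gamma_k$ belongs to $\Gamma$.
\end{lemma}

\begin{lemma}\label{smith}
A continuous involution of a compact Hausdorff space which has the mod $2$
\v{C}ech cohomology of a point has a fixed point. In particular, this
applies to the inverse limit of a sequence of nonempty compact convex
subsets of a Banach space with continuous bonding mappings.
\end{lemma}

The first assertion is Smith's theorem for compact spaces
\cite[Chapter III, Section 7]{Br}. The second follows from the continuity
of \v{C}ech cohomology \cite[Chapter X]{ES}.

We also use two classical theorems, for which see \cite{BL}. By Schauder's
theorem, a continuous compact self-mapping of a nonempty closed convex
subset of a Banach space has a fixed point. By Dvoretzky's theorem, every
infinite-dimensional Banach space contains, for all $n$ and $\e>0$, a
subspace $(1+\e)$-isomorphic to Euclidean $\br^n$.

\section{Main results}

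We begin by showing that, for commuting surjections of a compact space,
the asymptotic inequality turns into an exact identity.

\begin{lemma}\label{factor}
Let $T$ and $I$ be commuting continuous mappings of a compact metric space
$(A,\rho)$ onto itself. Suppose that $\e_n\to0$ and
\begin{equation}\label{dom}
\rho(T^nx,T^ny)\le\rho(I^nx,I^ny)+\e_n,\qquad x,y\in A,\ n\ge1.
\end{equation}
Then $T=gI$ for an isometry $g$ of $A$ onto itself. Moreover, $g$ commutes
with every mapping $R:A\to A$ that commutes with both $T$ and $I$.
\end{lemma}

\begin{proof}
Choose mappings $s_n:A\to A$, not necessarily continuous, with
$I^ns_n=\id$, and put $h_n=T^ns_n$. Applying \eqref{dom} to the pairs
$(s_nx,s_ny)$ and $(s_nI^nx,x)$, we get
\begin{equation}\label{hn}
\rho(h_nx,h_ny)\le\rho(x,y)+\e_n,\qquad \rho(h_nI^nx,T^nx)\le\e_n .
\end{equation}
Choose $n_k\to\infty$ so that $h_{n_k}$ and $h_{n_k+1}$ converge on a
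countable dense set. By the first inequality in \eqref{hn}, they converge
uniformly on $A$ to nonexpansive mappings $h$ and $h'$. Since $T^n$ is
onto, the second inequality shows that every point of $A$ is within $\e_n$
of $h_n(A)$. Hence $h$ and $h'$ are onto, and they are isometries by Lemma
\ref{onto}.

We have $Th_nx=T^{n+1}s_nx$ and $Ih_nx=T^nIs_nx$. The second inequality in
\eqref{hn} therefore gives
$$
\rho(Th_nx,h_{n+1}Ix)\le\e_{n+1},\qquad \rho(Ih_nx,h_nIx)\le\e_n .
$$
In the limit, $Th=h'I$ and $Ih=hI$. Thus $T=h'Ih^{-1}=gI$ with
$g=h'h^{-1}$. Finally, $gRI=gIR=TR=RT=RgI$, and since $I$ is onto we
obtain $gR=Rg$.
\end{proof}

\begin{definition}
The norm of $X$ has few symmetries if, for every continuum $A\subset X$,
every isometry $g\ne\id$ of $A$ onto itself satisfies $g^2=\id$ and has at
most one fixed point.
\end{definition}

\begin{theorem}\label{criterion}
Let $X$ be a Banach space whose norm has few symmetries, and let
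$K\subset X$ be nonempty, closed and convex. Let
$T_1,\dots,T_m,I_1,\dots,I_m:K\to K$ be continuous pairwise commuting
mappings, at least one of which is compact. Suppose that each $T_i$ is
total asymptotically $I_i$-nonexpansive, and let $F$ be the set of common
fixed points of all these mappings. Then
$$
F\ne\emptyset\quad\Longleftrightarrow\quad
\bigcap_{i=1}^mF(I_i)\ne\emptyset\quad\Longleftrightarrow\quad
\bigcap_{i=1}^mF(T_i)\ne\emptyset .
$$
If $I_1=\dots=I_m$, then $F\ne\emptyset$. In particular, the norm has
property {\rm(C)}.
\end{theorem}

\begin{proof}
Let $S$ be a compact member of the family, and put
$$
K_0=\overline{S(K)},\qquad W=T_1\cdots T_mI_1\cdots I_m,\qquad
A=\bigcap_{n\ge0}W^n(K_0).
$$
The set $K_0$ is a continuum. By commutativity and continuity it is
invariant under every member $R$ of the family, and $W(K)\subset K_0$.
Hence $A$ is a continuum, $R(A)\subset A$, and $W(A)=A$ by compactness.
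Writing $W$ with $R$ as its leftmost factor, we see that $R(A)=A$.

On $A$, inequality \eqref{total} gives \eqref{dom} with
$\e_n=\mu_n\phi(\diam A)+\lambda_n$. By Lemma \ref{factor}, we have
$T_i=g_iI_i$ on $A$, where $g_i$ is an isometry of $A$ onto itself that
commutes on $A$ with every member of the family.

Suppose first that some $g=g_i$ is not the identity. Then $g$ is an
involution with at most one fixed point. The closed convex hull $C$ of
$K_0$ is a compact subset of $K$, and $W(C)\subset K_0\subset C$. Consider
the inverse limit
$$
\widehat A=\{(x_n)_{n\ge0}:\ x_n\in C,\ Wx_{n+1}=x_n\ \text{for all }n\}.
$$
All coordinates of its points lie in $A$, so $g$ acts on $\widehat A$
coordinatewise. By Lemma \ref{smith} this involution has a fixed point.
Consequently $g$ has exactly one fixed point $c\in A$. For every member
$R$ of the family, $gRc=Rgc=Rc$, and hence $Rc=c$. Thus $c\in F$, and all
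the assertions hold.

It remains to consider the case where $T_i=I_i$ on $A$ for every $i$. Any
nonempty closed $W$-invariant set $Z\subset K$ meets $A$: for $z\in Z$ the
sequence $W^nz$ has a cluster point, and this point lies in $Z\cap A$.
Taking $Z=\bigcap F(I_i)$ or $Z=\bigcap F(T_i)$ proves the equivalences.
If $I_1=\dots=I_m$, then all members of the family coincide on $A$. We may
then take $Z=F(S)$, which is nonempty by Schauder's theorem.
\end{proof}

To find norms with few symmetries we use a stronger condition. It is
stated for subsets of $X\times X$ rather than for mappings, because we
shall later project graphs of mappings onto finite-dimensional spaces. For
$U\subset X\times X$, let $U_1$ be its projection onto the first factor.

\begin{definition}
The norm of $X$ is rigid if the following holds. Whenever
$U,V\subset X\times X$ are continua with $U_1,V_1$ nondegenerate, and
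\begin{equation}\label{bad}
\|x'-y'\|=\|x-y\|,\qquad x'-y'\ne\pm(x-y)
\end{equation}
for all $(x,x')\in U$ and $(y,y')\in V$, the set $U_1\cup V_1$ lies in a
line.
\end{definition}

\begin{lemma}\label{generic}
Let $M$ be a seminorm on $\br^d$, possibly zero. The set of
$\nu\in\mathcal N_d$ for which $M+\nu$ is rigid is residual in
$\mathcal N_d$.
\end{lemma}

\begin{proof}
For $d=1$ there is nothing to prove, so let $d\ge2$.

{\it Step 1.} Fix $n$ and a set $E\subset\{1,\dots,n\}^2$ with more than
$2dn$ elements. For $\xi=(p_1,\dots,p_n,p'_1,\dots,p'_n)\in\br^{2dn}$ and
$e=(i,j)\in E$, put $u_e=p_i-p_j$ and $v_e=p'_i-p'_j$. Let $\Omega$ be the
open set of those $\xi$ for which all these vectors are nonzero, the
directions $[u_e]$ are pairwise distinct, and $[u_e]\ne[v_f]$ for all
$e,f\in E$. We claim that, for $\nu$ outside a meagre set, the system
\begin{equation}\label{system}
(M+\nu)(u_e)=(M+\nu)(v_e),\qquad e\in E,
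\end{equation}
has no solution $\xi\in\Omega$.

Every point of $\Omega$ is the centre of a closed ball $Q\subset\Omega$
for which there are smooth functions $\chi_e$ on projective space
satisfying, for all $\xi\in Q$,
$$
\chi_e([u_e])=1,\qquad \chi_e([u_f])=0\ \ (f\ne e),\qquad
\chi_e([v_f])=0\ \ (f\in E).
$$
Countably many such balls cover $\Omega$. The set $\mathcal B_Q$ of norms
$\nu$ for which \eqref{system} has a solution in $Q$ is closed, since $Q$
is compact. It suffices to show that $\mathcal B_Q$ has empty interior.

For $t\in\br^E$ put $q_t(0)=0$ and
$$
q_t(x)=|x|\Big(1+\sum_{e\in E}t_e\chi_e([x])\Big),\qquad x\ne0 .
$$
For small $t$ this function is even, positively homogeneous, and positive
away from $0$. Its Hessian at a unit vector $x$ annihilates $x$, by
homogeneity, and is positive definite on $x^\perp$, being uniformly close
to that of $|\cdot|$. Hence $q_t$ is convex on the lines missing $0$, and
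by continuity on all lines. So $q_t$ is a norm for small $t$.

Let $\nu\in\mathcal N_d$ and $\e>0$, and put $N=M+\nu+\e|\cdot|$. If
$\nu+\e q_t\in\mathcal B_Q$, then for some $\xi\in Q$
$$
t_e=\frac{N(v_e)-N(u_e)}{\e|u_e|},\qquad e\in E.
$$
The right-hand sides define a Lipschitz mapping from $Q\subset\br^{2dn}$
to $\br^E$. Its image has measure zero, because $\br^E$ has larger
dimension. Thus $\nu+\e q_t\notin\mathcal B_Q$ for some arbitrarily small
$t$. Since $\e$ is arbitrary, the claim follows.

{\it Step 2.} There are countably many pairs $(n,E)$. Take $\nu$ outside
the union of the corresponding meagre sets. We show that
$\|\cdot\|=M+\nu$ is rigid. Let $U,V$ be continua satisfying \eqref{bad},
with $U_1,V_1$ nondegenerate. Note that \eqref{bad} makes $x-y$ and
$x'-y'$ nonzero and nonparallel. In particular, $U_1\cap V_1=\emptyset$.

Fix $y\in V_1$, and suppose that $x\mapsto[x-y]$ is not constant on $U_1$.
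By connectedness it takes infinitely many values. Let $k>16d$, and choose
$x_0,\dots,x_k\in U_1$ so that the lines $L_i$ through $y$ and $x_i$ are
distinct. Choose also $y_j\in V_1\setminus\{y\}$ with $y_j\to y$. Each
$y_j$ lies on at most one $L_i$. After passing to a subsequence and
renumbering the $x_i$, we may assume that no $y_j$ lies on
$L_1\cup\dots\cup L_k$.

For $1\le i\le k$, the directions $[x_i-y_j]$ now converge to $[x_i-y]$
without being equal to it, and these $k$ limits are distinct. Passing to a
further subsequence, we can make the $k^2$ directions $[x_i-y_j]$,
$1\le i,j\le k$, pairwise distinct.

Pick $x'_i,y'_j$ with $(x_i,x'_i)\in U$ and $(y_j,y'_j)\in V$. Colour each
direction occurring among the $[x_i-y_j]$ and $[x'_i-y'_j]$ red or blue,
independently and with equal probabilities. Keep the pair $(i,j)$ if
$[x_i-y_j]$ is red and $[x'_i-y'_j]$ is blue. Each pair is kept with
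probability $1/4$, so some colouring keeps at least $k^2/4>4dk$ pairs.
These pairs give a solution of \eqref{system} in $\Omega$ with $n=2k$,
contrary to the choice of $\nu$.

Therefore, for every $y\in V_1$, the set $U_1$ lies in a line through $y$.
Since $U_1$ has at least two points, this line does not depend on $y$.
\end{proof}

\begin{lemma}\label{affine}
Let the norm of $X$ be rigid, let $A\subset X$ be a nonempty union of
nondegenerate continua, and let $g:A\to X$ preserve distances. Suppose
that $A$ does not lie in a line, or that $g(A)\subset A$. Then
$gx=\s x+b$ on $A$ for some $\s\in\{-1,1\}$ and $b\in X$. In particular, a
rigid norm has few symmetries.
\end{lemma}

\begin{proof}
Call a pair $(x,y)\in A\times A$ {\it bad} if $gx-gy\ne\pm(x-y)$. We show
that there are no bad pairs. This is clear if $A$ lies in a line and
$g(A)\subset A$, so assume that $A$ does not lie in a line.

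By Lemma \ref{continua}(ii), each point of $A$ belongs to arbitrarily
small nondegenerate continua in $A$. The bad pairs form an open set.
Applying rigidity to the graphs of $g$ over two small continua, we obtain
the following: if $(x,y)$ is bad, then every sufficiently small
nondegenerate continuum in $A$ containing $x$ lies in the line through $x$
and $y$.

Suppose that $(x,y)$ is bad. Let $L$ be that line, and let
$z\in A\setminus L$. The pair $(x,z)$ is not bad, because a nondegenerate
continuum cannot lie in two different lines. Similarly, $(y,z)$ is not
bad. Hence
$$
gx-gz=\s(x-z),\qquad gy-gz=\tau(y-z)
$$
for some signs $\s,\tau$. As $(x,y)$ is bad, $\tau=-\s$, and so
$gx-gy=\s(x+y-2z)$. This leaves at most two possibilities for $z$. But
$A\setminus L$ is nonempty and open in $A$, and $A$ has no isolated
points. This is a contradiction.

Now fix $a\in A$. For $x\ne a$ we have $gx-ga=\s(x)(x-a)$ with
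$\s(x)=\pm1$. If $\s(x)=1$ and $\s(y)=-1$, then $x+y-2a=gx-gy=\pm(x-y)$,
which forces $x=a$ or $y=a$. Hence the sign is constant, and
$gx=\s x+b$.

Finally, let $g$ be an isometry of a nondegenerate continuum onto itself.
If $\s=1$, then $b=0$ by boundedness. If $\s=-1$, then $g^2=\id$, and only
$b/2$ can be fixed.
\end{proof}

The conclusion $gx=\s x+b$ does not survive perturbation of the norm. For
a polyhedral norm in dimension at least two, a broken line with two
unequal edges, whose directions lie in one facet of the unit sphere, is
isometric to a segment. Its reversal is an isometry which is not a point
reflection. The next proposition shows that the weaker property needed in
Theorem \ref{criterion} does survive.

\begin{proposition}\label{stable}
Every rigid norm $N_0\in\mathcal N_d$ has a neighbourhood in which all
norms have few symmetries.
\end{proposition}

\begin{proof}
{\it Step 1.} We claim that every norm $N$ close enough to $N_0$ has the
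following property. Let $A$ be a continuum of $N$-diameter $D>0$, let $g$
be an $N$-isometry of $A$ onto itself, and let $a\in A$ and $r>0$ satisfy
\begin{equation}\label{admissible}
N(ga-a)\le r\le D .
\end{equation}
Then there is $\s\in\{-1,1\}$ such that
\begin{equation}\label{almost}
N\big(gx-ga-\s(x-a)\big)\le\frac r8\qquad
\text{for all }x\in A\text{ with }N(x-a)\le r .
\end{equation}

Otherwise there are norms $N_k\to N_0$ and data $A_k,g_k,a_k,r_k$ for
which neither sign works. After a translation and a dilation we may assume
that $a_k=0$ and $r_k=1$. Then $A_k$ has $N_k$-diameter at least $1$, and
\begin{equation}\label{bounded}
N_k(g_kx)\le N_k(x)+1,\qquad x\in A_k .
\end{equation}
Apply Lemma \ref{limit} to the graphs of the $g_k$. Any two points
$(x,x')$, $(y,y')$ of the limit set satisfy $N_0(x'-y')=N_0(x-y)$. So the
limit set is the graph of a mapping $g:B\to\br^d$ which preserves
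$N_0$-distances.

By \eqref{bounded}, whenever $x_k\in A_k$ and $x_k\to x$ along a
subsequence, we have $x\in B$ and $g_kx_k\to gx$ along that subsequence.
In particular, $0\in B$ and $g_k0\to g0$. Since $g_kx_k\in A_k$, it also
follows that $g(B)\subset B$.

Let $x\in B$, and choose $x_k\in A_k$ with $x_k\to x$. By Lemma
\ref{continua}(ii), there are continua $C_k\subset A_k$ containing $x_k$
with $\max_{y\in C_k}N_k(y-x_k)=1/3$. By Lemma \ref{continua}(i), a
subsequence of them converges to a nondegenerate continuum in $B$
containing $x$. Thus Lemma \ref{affine} applies to $B$, and
$gx-g0=\s x$ on $B$ for some sign $\s$.

This sign fails for every $k$. Hence there are $x_k\in A_k$ with
$N_k(x_k)\le1$ and $N_k(g_kx_k-g_k0-\s x_k)>1/8$. Passing to a convergent
subsequence gives a contradiction, and the claim is proved.

{\it Step 2.} Fix such a norm $N$, a continuum $A$ of diameter $D>0$, and
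an isometry $g$ of $A$ onto itself. We show that the sign in
\eqref{almost} depends only on $g$.

Let $\s$ and $\s'$ be signs that work for $(a,r)$ and $(a,r')$, where both
pairs satisfy \eqref{admissible} and $r\le r'\le2r$. Some point of $A$ is
at distance at least $D/2$ from $a$, so by connectedness there is $x\in A$
with $N(x-a)=r/2$. Then
$$
|\s-\s'|\,\frac r2\le\frac{r+r'}8\le\frac{3r}8,
$$
and hence $\s=\s'$. So, for a given $a$, the sign is unique and does not
depend on $r$. Taking $r=D$, we obtain
\begin{equation}\label{global}
N\big(gx-gy-\s(x-y)\big)\le D/4,\qquad x,y\in A .
\end{equation}
Choose $p,q\in A$ with $N(p-q)=D$. At most one sign satisfies
\eqref{global} for $(x,y)=(p,q)$. Hence the sign does not depend on $a$
either, and we denote it by $\s(g)$.

Using \eqref{global} twice gives $N(g^2p-g^2q-(p-q))\le D/2$. If
$\s(g^2)=-1$, then also $N(g^2p-g^2q+(p-q))\le D/4$, whence $2D\le3D/4$.
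Therefore $\s(g^2)=1$ for every $g$.

{\it Step 3.} We finish with the doubling argument familiar from the
theory of groups without small subgroups. Suppose that $\s(g)=1$ and
$ga\ne a$. Apply \eqref{almost} with $r=N(ga-a)$ and $x=ga$. It gives
$N(g^2a-a-2(ga-a))\le r/8$, so
$$
N(g^2a-a)\ge\frac{15}8\,N(ga-a).
$$
The same argument applies to $g^2,g^4,\dots$, which contradicts the
boundedness of $A$. Hence $\s(g)=1$ implies $g=\id$.

Consequently $g^2=\id$ for every $g$, and $\s(g)=-1$ when $g\ne\id$. If
such a $g$ had two different fixed points $a$ and $x$, then \eqref{almost}
with $r=N(x-a)$ would give $2r\le r/8$. So $N$ has few symmetries.
\end{proof}

The count of parameters in Lemma \ref{generic} is not available in
infinite dimensions. In $c_0$, however, the supremum norm depends on only
finitely many coordinates on any compact set that misses the origin. This
lets us build a rigid norm one dimension at a time.

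\begin{proposition}\label{czero}
For every $\e>0$ there is a rigid norm $\|\cdot\|$ on $c_0$ such that
$\|x\|_\infty\le\|x\|\le(1+\e)\|x\|_\infty$.
\end{proposition}

\begin{proof}
Let $P_d$ denote the projection onto the first $d$ coordinates. Let
$\mathcal K_d$ be the family of pairs $(U,V)$ of continua in
$[-d,d]^d\times[-d,d]^d$ such that
\begin{itemize}
\item[(a)] $U_1$ and $V_1$ have $\|\cdot\|_\infty$-diameter at least
$1/d$;
\item[(b)] $\|x'-y'\pm(x-y)\|_\infty\ge1/d$ for both signs and all
$(x,x')\in U$, $(y,y')\in V$;
\item[(c)] for some $p,q,s\in U_1\cup V_1$, the matrix with columns $q-p$
and $s-p$ has a $2\times2$ minor of modulus at least $1/d$.
\end{itemize}
These conditions are closed in the Hausdorff metric, so $\mathcal K_d$ is
compact by Lemma \ref{continua}(i).

We choose norms $\nu_d\in\mathcal N_d$ and numbers $\e_d,\delta_d>0$ by
induction on $d$. Put
$$
\e_d=2^{-d}\min\Big(\{\e\}\cup
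\Big\{\frac{\delta_k}{4k}:\ 1\le k<d\Big\}\Big).
$$
By Lemma \ref{generic} there is a norm $\nu_d\le\e_d\|\cdot\|_\infty$ for
which
$$
N_d(x)=\|x\|_\infty+\sum_{k=1}^d\nu_k(P_kx),\qquad x\in\br^d,
$$
is rigid. The function
$$
\Delta_d(U,V)=\max\big\{|N_d(x'-y')-N_d(x-y)|:\
(x,x')\in U,\ (y,y')\in V\big\}
$$
is continuous on $\mathcal K_d$. It is positive there, by (a)--(c) and the
rigidity of $N_d$. Choose $\delta_d>0$ with $\Delta_d\ge\delta_d$ on
$\mathcal K_d$. This completes the induction.

Now define
$$
\|x\|=\|x\|_\infty+\sum_{k=1}^\infty\nu_k(P_kx),\qquad x\in c_0 .
$$
This norm satisfies the required bounds. Suppose that it is not rigid.
Then there are continua $U,V\subset c_0\times c_0$ satisfying \eqref{bad}
such that $U_1,V_1$ are nondegenerate and $U_1\cup V_1$ lies in no line.
Let $U^d,V^d$ be their images under $P_d\times P_d$. On a compact subset
of $c_0$ the tails tend to zero uniformly. Hence
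$(U^d,V^d)\in\mathcal K_d$ for all large $d$.

Let $Z$ be the set of all the vectors $x-y$ and $x'-y'$ occurring in
\eqref{bad}. It is compact and does not contain $0$. So for large $d$ we
have $\|w\|_\infty=\|P_dw\|_\infty\le2d$ for all $w\in Z$, and
consequently
$$
0\le\|w\|-N_d(P_dw)\le2d\sum_{k>d}\e_k\le\frac{\delta_d}2,\qquad w\in Z .
$$
Together with the equality in \eqref{bad}, this gives
$\Delta_d(U^d,V^d)\le\delta_d/2$, a contradiction.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
\begin{itemize}
\item[(i)] For every $d\ge1$ there is an open dense subset of
$\mathcal N_d$ whose members have few symmetries and property {\rm(C)}.
\item[(ii)] For every $\e>0$ there is a norm on $c_0$, lying between
$\|\cdot\|_\infty$ and $(1+\e)\|\cdot\|_\infty$, which has few symmetries
and property {\rm(C)}.
\item[(iii)] On every infinite-dimensional Banach space, the equivalent
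norms without property {\rm(C)} are dense among all equivalent norms.
\end{itemize}
In particular, a nonzero Banach space is finite-dimensional if and only if
its equivalent norms with property {\rm(C)} form a set with nonempty
interior.
\end{theorem}

\begin{proof}
(i) By Lemma \ref{generic} with $M=0$, the rigid norms are dense in
$\mathcal N_d$. The union of the neighbourhoods given by Proposition
\ref{stable} is therefore open and dense. Its members have property (C) by
Theorem \ref{criterion}.

(ii) This follows from Proposition \ref{czero}, Lemma \ref{affine} and
Theorem \ref{criterion}.

(iii) Let $\|\cdot\|$ be an equivalent norm and let $\e>0$. By Dvoretzky's
theorem there are a four-dimensional subspace $Y$ and a Euclidean norm
$|\cdot|$ on $Y$ with $|y|\le\|y\|\le(1+\e)|y|$. Put
$$
\|x\|'=\inf_{y\in Y}\big(|y|+\|x-y\|\big).
$$
Then $(1+\e)^{-1}\|x\|\le\|x\|'\le\|x\|$ for all $x$, and $\|y\|'=|y|$ on
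$Y$. Example 2, placed in $Y$, shows that $\|\cdot\|'$ does not have
property (C).
\end{proof}

{\bf Remark.} Since the set in (i) is open and dense, it meets every dense
class of norms in a dense set. Thus every norm on $\br^d$, including the
Euclidean one, is a limit of smooth uniformly convex norms with property
(C), and also of polyhedral norms with property (C). On the other hand,
there is no norm on a nonzero space for which commutativity or
\eqref{total} can be omitted from (C). This is shown by two constant
mappings and by the examples of \cite{Bo,Hu}, respectively.

\medskip
{\bf Remark.} Every nonzero linear subspace is a union of segments. Hence,
by Lemma \ref{affine}, the space in Proposition \ref{czero} has the
following property: the only linear isometric embeddings into it of a
subspace of dimension at least two are $x\mapsto\pm x$. In particular, no
two different subspaces of dimension at least two are linearly isometric.

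\medskip
{\bf Remark.} Our results concern existence only. They do not assert that
the iteration of \cite{MS} converges when the $I_i$ are merely continuous.
The proofs use Baire's theorem and give no explicit formula for a norm
with property (C) in high dimensions. We do not know whether an
infinite-dimensional uniformly convex space can have property (C).

\begin{thebibliography}{99}

\bibitem{ACZ} Ya.I. Alber, C.E. Chidume, H. Zegeye, Approximating fixed
points of total asymptotically nonexpansive mappings, {\it Fixed Point
Theory Appl.} {\bf 2006} (2006), Article ID 10673.

\bibitem{ABS} N. Alon, M. Buci\'c, L. Sauermann, Unit and distinct
distances in typical norms, arXiv:2302.09058.

\bibitem{BL} Y. Benyamini, J. Lindenstrauss, {\it Geometric Nonlinear
Functional Analysis}, Vol. 1, Amer. Math. Soc., 2000.

\bibitem{Bo} W.M. Boyce, Commuting functions with no common fixed point,
{\it Trans. Amer. Math. Soc.} {\bf 137} (1969), 77--92.

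\bibitem{Br} G.E. Bredon, {\it Introduction to Compact Transformation
Groups}, Academic Press, 1972.

\bibitem{BBI} D. Burago, Yu. Burago, S. Ivanov, {\it A Course in Metric
Geometry}, Amer. Math. Soc., 2001.

\bibitem{CL} J. Chen, Z. Li, Common fixed-points for Banach operator pairs
in best approximation, {\it J. Math. Anal. Appl.} {\bf 336} (2007),
1466--1475.

\bibitem{CF} P.E. Conner, E.E. Floyd, On the construction of periodic maps
without fixed points, {\it Proc. Amer. Math. Soc.} {\bf 10} (1959),
354--360.

\bibitem{DeM} R. DeMarr, Common fixed points for commuting contraction
mappings, {\it Pacific J. Math.} {\bf 13} (1963), 1139--1141.

\bibitem{ES} S. Eilenberg, N. Steenrod, {\it Foundations of Algebraic
Topology}, Princeton Univ. Press, 1952.

\bibitem{GK} K. Goebel, W.A. Kirk, A fixed point theorem for
asymptotically nonexpansive mappings, {\it Proc. Amer. Math. Soc.}
{\bf 35} (1972), 171--174.

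\bibitem{Hu} J.P. Huneke, On common fixed points of commuting continuous
functions on an interval, {\it Trans. Amer. Math. Soc.} {\bf 139} (1969),
371--381.

\bibitem{HR} N. Hussain, B.E. Rhoades, $C_q$-commuting maps and invariant
approximations, {\it Fixed Point Theory Appl.} {\bf 2006} (2006), Article
ID 24543.

\bibitem{Ja} K. Jarosz, Any Banach space has an equivalent norm with
trivial isometries, {\it Israel J. Math.} {\bf 64} (1988), 49--56.

\bibitem{Ju} G. Jungck, Commuting mappings and fixed points, {\it Amer.
Math. Monthly} {\bf 83} (1976), 261--263.

\bibitem{JS} G. Jungck, S. Sessa, Fixed point theorems in best
approximation theory, {\it Math. Japon.} {\bf 42} (1995), 249--252.

\bibitem{Ma} J. Matou\v{s}ek, The number of unit distances is almost
linear for most norms, {\it Adv. Math.} {\bf 226} (2011), 2618--2628.

\bibitem{MS} F. Mukhamedov, M. Saburov, On unification of the strong
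convergence theorems for a finite family of total asymptotically
nonexpansive mappings in Banach spaces, arXiv:1005.5072.

\bibitem{Na} S.B. Nadler, Jr., {\it Continuum Theory: An Introduction},
Marcel Dekker, 1992.

\bibitem{RW} R.T. Rockafellar, R.J-B. Wets, {\it Variational Analysis},
Springer, 1998.

\bibitem{SKS} S.A. Sahab, M.S. Khan, S. Sessa, A result in best
approximation theory, {\it J. Approx. Theory} {\bf 55} (1988), 349--351.

\bibitem{Te} F. Temur, A counterexample to Horn's coincidence conjecture,
arXiv:2609.06247.

\end{thebibliography}

\end{document}
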